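\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\var}{\operatorname{var}}

\title{Optimal tail distributions for randomized unbiased estimators in the Heston model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal distributions for the unbiased estimators of Rhee and Glynn have infinite support. The adaptive algorithm of Zheng, Pan and Wang (arXiv:2304.07797) extrapolates their tails from an assumed decay rate of the variance coefficients $\beta_n$. We determine the true tail in one of their examples, a European option in the Heston model with the antithetic Milstein scheme. For every correlation in $(-1,1)$ and every Feller index above $5/6$, we prove that $\beta_n$ is asymptotic to an explicit constant times $2^{-3n/2}$. The constants of the coupled sum and independent sum estimators always have the ratio $(5\sqrt5-4\sqrt2-3)/2$. It follows that the optimal tail is proportional to $2^{-5n/4}$. The tail $2^{-3n/2}$, which the first levels suggest and which was used in that example, gives an infinite variance and a central limit theorem with an additional logarithmic factor.
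\end{abstract}

\section{Introduction}

Monte Carlo estimators based on a time-discrete scheme for a stochastic differential equation (SDE) are usually biased. Rhee and Glynn \cite{RG}, and McLeish \cite{M} in related work, removed the bias by summing weighted differences between successive levels of discretization up to a random level $N$. The efficiency of the resulting estimator depends on the probabilities $F_n=P(N\ge n)$. Its variance has the form $\sum_n\beta_n/F_n$, and its expected cost is proportional to $\sum_n2^nF_n$.

Algorithms that minimize the product of these two sums were given by Rhee and Glynn \cite{RG}, Kahal\'e \cite{K} and Cui et al.\ \cite{CLZZ}. Only finitely many $\beta_n$ can be estimated, so Zheng, Pan and Wang \cite{ZPW} proposed an adaptive algorithm. It takes an order $p$ as input, stops when $\beta_m/\beta_{m+1}$ is close to $4^p$, and continues $F$ geometrically with ratio $2^{-(2p+1)/2}$. He and Zheng \cite{HZ} analysed the error of such an extrapolation for the single term estimator, also with $p$ known. In the Heston experiment of \cite{ZPW}, which uses the antithetic scheme of Giles and Szpruch \cite{GS}, the algorithm accepts $p=1$ at $m=1$. However, the ratios computed from the tabulated $\beta_n$ then decrease steadily, from $3.99$ to $3.61$ for one estimator and from $3.85$ to $3.33$ for the other. What is their limit, and what is the optimal distribution with an infinite horizon in this example?

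The available theory does not settle this question. For SDEs with smooth, globally Lipschitz coefficients and piecewise smooth payoffs, Giles and Szpruch \cite[Theorem 5.2]{GS} proved that an antithetic difference with step size $h$ has second moment $o(h^{3/2-\delta})$ for every $\delta>0$. The exponent $3/2$, and its origin in paths that end near the strike, are due to them. Ben Alaya, Kebaier and Ngo \cite{BKN} obtained a central limit theorem for regular coefficients and smooth payoffs. The square root in the Heston model violates these hypotheses, and the model is treated only numerically in \cite{GS}. Rates are known for methods that simulate the variance process exactly \cite{Z}, which the present scheme does not do. Moreover, the tail $2^{-3n/2}$ lies exactly at the exponent in question, so we need two-sided estimates without the loss of $\delta$. For the coupled sum estimator we also need the covariances between all levels.

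In this article, we prove that
\[
\beta_n\sim\Gamma\,2^{-3n/2}\quad\text{(independent sum)},\qquad
\beta_n\sim\frac{5\sqrt5-4\sqrt2-3}{2}\,\Gamma\,2^{-3n/2}\quad\text{(coupled sum)},
\]
with an explicit $\Gamma>0$. This holds for puts and square integrable calls whenever the Feller index $\nu$ exceeds $5/6$, and so in particular under the Feller condition $\nu\ge1$. The optimal tail is therefore proportional to $2^{-5n/4}$, and all three distributions in the Heston experiment of \cite{ZPW} give an infinite variance. We find the limit law of the error under those distributions, and we show that no distribution with finite expected cost gives a finite third moment. Finite variance and finite expected cost can be achieved together for all $\nu>1/2$. Apart from the endpoint, this is the whole range in which the scheme preserves positivity.

The proof uses two known devices. One is the contractivity of the square root of the variance process, exploited in \cite{DNS,A,NS}. The other is conditioning on the path of the variance, as in \cite{RT}. The first-order estimates in \cite{A,NS} need a Feller index above $2$, whereas the experiment has $\nu=1.28$, so we prove a weighted estimate that covers small indices.

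Section 2 recalls the estimators and Section 3 describes the scheme. Section 4 derives the asymptotics of $\beta_n$ and the optimal tail. Section 5 compares the constants with the data in \cite{ZPW}, and Section 6 concludes.

\section{Randomized unbiased estimators}

Let $(\Delta_n:n\ge0)$ be random variables with $\sum_n\|\Delta_n\|_2<\infty$. Put $Y_n=\Delta_0+\dots+\Delta_n$, and let $Y$ be the $L^2$ limit of $Y_n$. Let $N$ be an independent nonnegative integer with $F_n=P(N\ge n)>0$ for all $n$. The coupled sum estimator is
\[
Z=\sum_{n=0}^N\frac{\Delta_n}{F_n}.
\]
Its variance coefficients are $\beta_0=\var(Y)-E[(Y-Y_0)^2]$ and, for $n\ge1$,
\begin{equation}\label{beta}
\beta_n=E[(Y-Y_{n-1})^2]-E[(Y-Y_n)^2]=E(\Delta_n^2)+2\sum_{j\ge1}E(\Delta_n\Delta_{n+j}).
\end{equation}
The independent sum estimator is the same construction applied to independent variables with the same marginal laws as the $\Delta_n$. Thus this section covers both estimators. We need the variance formula of \cite{RG} in a form that allows the value $\infty$.

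\begin{lemma}\label{lemRG}
The estimator $Z$ is integrable, $E(Z)=E(Y)$, and
\[
\var(Z)=\lim_{m\to\infty}\left(\sum_{n=0}^m\frac{\beta_n}{F_n}+\frac{E[(Y-Y_m)^2]}{F_m}\right)\in[0,\infty].
\]
If $F_{m+1}\le F_m/2$, then $E|Z|^3\ge E|Y-Y_m|^3/(64F_{m+1}^2)$.
\end{lemma}
\begin{proof}
We have $E|Z|\le\sum_nE|\Delta_n|<\infty$. Let $Z_m$ be the conditional expectation of $Z$ given all the $\Delta_n$ and $\min(N,m)$. By Fubini's theorem, $Z_0=Y$ and
\[
Z_{m+1}-Z_m=\left(\frac{1_{\{N\ge m+1\}}}{F_{m+1}}-\frac{1_{\{N\ge m\}}}{F_m}\right)(Y-Y_m).
\]
This martingale converges to $Z$, so $\var(Z)=\lim_m\var(Z_m)$. The displayed increment has second moment $(F_{m+1}^{-1}-F_m^{-1})E[(Y-Y_m)^2]$, and summation by parts gives the formula. The $L^3$ norm of the increment is at most $2\|Z\|_3$. Restricting it to $\{N\ge m+1\}$ gives the last claim.
\end{proof}

As in \cite{ZPW}, level $n$ has cost $2^n$. An optimal distribution $F^*$ minimizes $\var(Z)\sum_n2^nF_n$ over positive nonincreasing sequences with $F_0=1$. The next result follows from Theorem 4.1 and Lemma 4.2 in \cite{ZPW}.

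\begin{proposition}\label{propZPW}
Suppose that $\beta_n>0$ for all $n$, and that $|\beta_n/\beta_{n+1}-4^p|<\epsilon$ for all $n\ge m$, where $m\ge1$, $p>1/2$ and $\epsilon\in(0,1)$. Then the optimal distribution satisfies $F^*_{n+1}=F^*_n\sqrt{\beta_{n+1}/(2\beta_n)}$ for all $n\ge m+1$.
\end{proposition}

\section{Antithetic scheme for the Heston model}

The Heston model \cite{H} is
\begin{align*}
dS(t)&=rS(t)\,dt+\sqrt{V(t)}S(t)\big(\rho\,dW(t)+\bar\rho\,dB(t)\big),\\
dV(t)&=k(\theta-V(t))\,dt+\sigma\sqrt{V(t)}\,dW(t).
\end{align*}
Here $W$ and $B$ are independent Brownian motions, $k,\theta,\sigma,S(0),V(0)>0$, $|\rho|<1$ and $\bar\rho=\sqrt{1-\rho^2}$. The Feller index is $\nu=2k\theta/\sigma^2$. For a maturity $T>0$ and a strike $K>0$, put $X=\ln(S(T)/K)$. We wish to compute $E[f(X)]$, where
\[
f(x)=Ke^{-rT}(e^x-1)^+\quad\text{(call)}\qquad\text{or}\qquad f(x)=Ke^{-rT}(1-e^x)^+\quad\text{(put)}.
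\]

At level $n$ the step size is $h=T2^{-n}$. Starting from $V_0=V(0)$ and $S_0=S(0)$, the drift-implicit Milstein scheme without L\'evy areas is
\begin{align}
V_{j+1}&=V_j+k(\theta-V_{j+1})h+\sigma\sqrt{V_j}\,\Delta W_j+\tfrac{\sigma^2}{4}(\Delta W_j^2-h),\label{schemeV}\\
\ln S_{j+1}&=\ln S_j+(r-\tfrac12V_j)h+\rho\big(\sqrt{V_j}\,\Delta W_j+\tfrac\sigma4(\Delta W_j^2-h)\big)\nonumber\\
&\qquad+\bar\rho\big(\sqrt{V_j}+\tfrac\sigma4\Delta W_j\big)\Delta B_j.\nonumber
\end{align}
For $\rho=0$ this is the scheme in Section 5.2 of \cite{ZPW}. Let $X_n=\ln(S_{2^n}/K)$, with the same Brownian paths at all levels. For $n\ge1$, let $X_n^a$ be the value obtained after exchanging the increments of $(W,B)$ with indices $2i$ and $2i+1$, for every $i$. The antithetic differences of \cite{GS} are
\begin{equation}\label{Delta}
\Delta_0=f(X_0),\qquad\Delta_n=\tfrac12\big(f(X_n)+f(X_n^a)\big)-f(X_{n-1}).
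\end{equation}
We understand the antithetic method referred to in \cite{ZPW} to mean (\ref{Delta}). These differences telescope in expectation, but not pathwise.

\begin{assumption}\label{ass}
We have $\nu>1/2$. For the call, we also assume that the solution of
\begin{equation}\label{riccati}
u'=\tfrac12q(q-1)+(q\rho\sigma-k)u+\tfrac12\sigma^2u^2,\qquad u(0)=0,
\end{equation}
with $q=2$ is finite on $[0,T]$, and that $E(e^{2X_n})<\infty$ for each $n$.
\end{assumption}

Assumption \ref{ass} is in force from now on. The condition on (\ref{riccati}) is the usual criterion for $E[S(T)^2]<\infty$; see \cite{AP}. It implies the last condition for all large $n$, as the proof of Lemma \ref{lemQ} shows.

Summing the scheme gives
\begin{equation}\label{gauss}
X_n=\mu_n+\bar\rho\int_0^Tg_n\,dB,
\end{equation}
where $g_n=\sqrt{V_j}+\sigma\Delta W_j/4$ on $[jh,(j+1)h)$ and
\[
\mu_n=\ln\frac{S(0)}K+rT-\frac h2\sum_{j=0}^{2^n-1}V_j+\frac\rho\sigma\Big(V_{2^n}-V_0-k\theta T+kh\sum_{j=1}^{2^n}V_j\Big).
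\]
Both $\mu_n$ and $g_n$ depend only on $W$. In the same way, with $I=\int_0^TV(t)\,dt$, the variable $X$ is normal given $W$, with variance $\bar\rho^2I$ and mean
\[
\mu=\ln\frac{S(0)}K+rT-\frac I2+\frac\rho\sigma\big(V(T)-V(0)-k\theta T+kI\big).
\]
The bond price formula of \cite{CIR} gives $E(e^{-\lambda I})\le e^{-c\sqrt\lambda}$ for some $c>0$ and all large $\lambda$. Hence $I$ has negative moments of all orders, and the density of $X$ at zero is
\[
\varphi_0=E\Big[(2\pi\bar\rho^2I)^{-1/2}e^{-\mu^2/(2\bar\rho^2I)}\Big]\in(0,\infty).
\]

\begin{remark}\label{remcoarse}
If $\rho\le0$ and $\sigma T<1$, then $E(e^{2X_n})<\infty$ for every $n$. Indeed, $\mu_n$ is then bounded above. Also $|g_n|\le C_n+\frac\sigma2\sum_j|\Delta W_j|\le C_n+\frac\sigma2\sqrt{T\chi^2}$, where $C_n$ is a constant and $\chi^2=\sum_j\Delta W_j^2/h$ has a chi-squared law. Therefore $\exp(2\int_0^Tg_n^2\,dt)$ is integrable.
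\end{remark}

\section{Optimal tail distribution}

In the estimates below $n$ is large, $h=T2^{-n}$, and $c,C$ are positive constants independent of $n$. We write $\Xi$ for a nonnegative random variable, which may change from line to line, whose $L^q$ norm is bounded in $n$ for every $q<\infty$. An event is called \emph{negligible} if its probability is $O(h^q)$ for every $q$. Applying the Burkholder--Davis--Gundy and Gronwall inequalities to (\ref{schemeV}) gives $\max_jV_j\le\Xi$. We also have $\max_j|\Delta W_j|\le\Xi h^{1/3}$.

\subsection{The variance process}

Let $a=2\nu-1>0$. In the variable $z=2\sqrt V/\sigma$, one step of (\ref{schemeV}) is $z\mapsto\Phi_h(z+\Delta W_j)$, where
\[
\Phi_h(z)=\sqrt{\frac{z^2+ah}{1+kh}}.
\]
For $0\le i\le J:=2^{n-1}$, let $x_i$ and $y_i$ be the values of this variable at time $2ih$ on levels $n$ and $n-1$ respectively, and put $e_i=x_i-y_i$. Within the $i$-th coarse step, write $w'=\Delta W_{2i}$, $w''=\Delta W_{2i+1}$ and $w=w'+w''$. Then $x_{i+1}=\Phi^f(x_i)$ and $y_{i+1}=\Phi^c(y_i)$, where
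\[
\Phi^f(z)=\Phi_h\big(\Phi_h(z+w')+w''\big),\qquad\Phi^c(z)=\Phi_{2h}(z+w).
\]
We also put $\zeta_i=\Phi_h(x_i+w')-x_i-w'$.

Let $d(z)=a/(2z)-kz/2$ and $\omega(z)=-2d'(z)=k+a/z^2$. For $z\ge\sqrt h$,
\begin{equation}\label{taylor}
\Phi_h(z)=z+hd(z)+O\big(h^2(z^{-3}+z)\big),\qquad\Phi_h'(z)=\big((1+kh)(1+ah/z^2)\big)^{-1/2}.
\end{equation}
Suppose that $\eta\ge\max(\sqrt h,|w'|,|w''|)$ and $z\ge C_0\eta$, with $C_0$ a sufficiently large constant. All arguments of $\Phi_h$ and $\Phi_{2h}$ in $\Phi^f(z)$ and $\Phi^c(z)$ then lie in $[z/2,2z]$. Hence the local error $\ell=\Phi^f-\Phi^c$ satisfies
\begin{align}
\ell(z)&=h\big(d(z+w')-d(z+w)\big)+O\big(h^2(z^{-3}+z)\big)\nonumber\\
&=\tfrac12h\omega(z)w''+O\big(h\eta^2z^{-3}+h^2z\big).\label{local}
\end{align}

\begin{lemma}\label{lempath}
On every path and for every $i\le J$,
\begin{equation}\label{path}
|e_i|\le C\Big(\sqrt h+\max_{j<2i}|\Delta W_j|\Big).
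\end{equation}
Moreover, $\max_i|\zeta_i|$ and $\sup_{t<T}|g_n(t)-\sqrt{V(t)}|$ are at most $\Xi h^{1/3}$, and $\mu_n\to\mu$ and $X_n\to X$ in probability.
\end{lemma}
\begin{proof}
Fix $i$ and let $\eta$ be the bracket in (\ref{path}). Since $\Phi_h(z)\le|z|+\sqrt{ah}$, both schemes are at most $C\eta/h$ up to time $2ih$. Consider a step $l<i$ and put $z=\max(x_l,y_l)$. If $z<C_0\eta$, then $x_{l+1}$ and $y_{l+1}$ both lie in $[0,C\eta]$.

If $z\ge C_0\eta$, then (\ref{local}) gives $|\ell(z)|\le Ch\omega(z)\eta$. The function $|\Phi_h'|$ is at most one and increases with the modulus of its argument. Thus $\Phi^f$ and $\Phi^c$ are Lipschitz on $[0,z]$ with constant $\Phi_h'(2z)\le1-ch\omega(z)$. Since $z$ is one of $x_l$ and $y_l$,
\[
|e_{l+1}|\le(1-ch\omega(z))|e_l|+Ch\omega(z)\eta\le\max(|e_l|,C\eta/c).
\]
Induction from $e_0=0$ proves (\ref{path}).

Now take $i=J$. From $\big|\Phi_h(z)-|z|\big|\le\sqrt{ah}+kh|z|$, each $\zeta_l$ and each increment of the fine scheme is $O(\eta)$, and $\eta\le\Xi h^{1/3}$. Thus the piecewise constant interpolations of $\sqrt{V_j}$ on successive levels differ uniformly by at most $\Xi h^{1/3}$. They converge at this rate to a continuous, nonnegative, adapted process. Passing to the limit in the summed form of (\ref{schemeV}) shows that its square solves the equation for $V$. By pathwise uniqueness it is $\sqrt V$. The remaining claims follow from (\ref{gauss}).
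\end{proof}

The growth of the call payoff is handled by a change of measure. From now on, $Q$ denotes either $P$ or, for the call, the measure with density $e^{2X_{n-1}}/E(e^{2X_{n-1}})$. Statements involving $Q$ hold for both choices. Let $\mathcal F_i=\sigma(\Delta W_j:j<2i)$.

\begin{lemma}\label{lemQ}
\begin{enumerate}
\item[(i)] For the call, there is $q>2$ such that $E(e^{qX_n})$ is bounded for large $n$. Variables of type $\Xi$ and negligible events keep these properties under $Q$.
\item[(ii)] Under $Q$ and given $\mathcal F_i$, the variables $w'-w''$ and $w$ are independent, with laws $\mathcal N(0,2h)$ and $\mathcal N(c_ihy_i,\,2h(1+c_i'h))$. The numbers $c_i,c_i'$ are deterministic and bounded uniformly in $i$ and $n$.
\item[(iii)] For $0<\tau<2\nu$, we have $\max_iE_Q(y_i^{-\tau})\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ range over a bounded set. Integrating over $\Delta B_j$ gives
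\begin{equation}\label{affine}
E\big[(S_{j+1}/S_j)^qe^{uV_{j+1}}\,\big|\,V_j,\Delta W_j\big]=\exp\big(b+b_0V_j+b_1\sqrt{V_j}\Delta W_j+\tfrac12b_2\Delta W_j^2\big),
\end{equation}
with deterministic coefficients $b=O(h)$, $b_2=O(1)$ and
\[
b_0=\frac u{1+kh}+\frac h2(q^2\bar\rho^2-q),\qquad b_1=q\rho+\sigma u+O(h).
\]
Integrating next over $\Delta W_j$ gives $\exp(O(h)+\hat uV_j)$, where the $O(h)$ term is deterministic and
\[
\hat u=b_0+\frac{hb_1^2}{2(1-hb_2)}=u+h\big(\tfrac12q(q-1)+(q\rho\sigma-k)u+\tfrac12\sigma^2u^2\big)+O(h^2).
\]
Thus backward recursion from $u=0$ is a consistent one-step method for (\ref{riccati}). By continuous dependence on $q$, that equation has a finite solution on $[0,T]$ for $q=2$ and for some $q>2$. For these exponents and small $h$, the recursion stays bounded, and so does $E(e^{qX_n})$. Also $E(e^{2X_n})\ge e^{2E(\mu_n)}\ge c$. Hence $dQ/dP$ is bounded in $L^{q/2}$, and (i) follows from H\"older's inequality.

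Part (ii) is clear for $Q=P$. For the other choice, the density depends only on the coarse increments, so the differences $w'-w''$ keep their law and remain independent of those increments. The conditional law of $w$ is its original law weighted by (\ref{affine}), with $q=2$, step size $2h$ and $u$ taken from the backward recursion. Completing the square proves (ii).

For (iii), choose $\nu'$ with $\max(1/2,\tau/2)<\nu'<\nu$. By (ii),
\[
y_{i+1}^2=(m_iy_i+\sqrt{v_i}\,\xi)^2+\frac{2ah}{1+2kh},
\]
where $\xi$ is standard normal given $\mathcal F_i$, and $m_i=1+O(h)$ and $v_i=2h(1+O(h))$ are deterministic. The last term is at least $(2\nu'-1)v_i$ for small $h$. Using $e^{-t}\le(1+t)^{-1}$, we get for $\lambda>0$
\[
E_Q\big(e^{-\lambda y_{i+1}^2}\,\big|\,\mathcal F_i\big)\le(1+2\lambda v_i)^{-\nu'}\exp\Big(-\frac{\lambda m_i^2y_i^2}{1+2\lambda v_i}\Big).
\]
Put $\bar v_0=0$, $\bar v_{i+1}=v_i+m_i^2\bar v_i$ and $\bar m_i=\prod_{l<i}m_l\ge c$. Induction and the inequality $e^{-t}\le Ct^{-\nu'}$ give
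\[
E_Q\big(e^{-\lambda y_i^2}\big)\le(1+2\lambda\bar v_i)^{-\nu'}\exp\Big(-\frac{\lambda\bar m_i^2y_0^2}{1+2\lambda\bar v_i}\Big)\le C\lambda^{-\nu'}.
\]
Taking $\lambda=t^{-2}$ yields $Q(y_i\le t)\le Ct^{2\nu'}$, which proves (iii).
\end{proof}

We now improve (\ref{path}) in mean square. Define
\[
\alpha=\min\Big\{2,\ \frac{1+\nu+\sqrt{\nu^2+2\nu-1}}2\Big\}.
\]
Then $\alpha>1$ for $\nu>1/2$, $\alpha>3/2$ for $\nu>5/6$, and $\alpha=2$ for $\nu\ge5/4$. The error is created mainly near zero, where it is also contracted most strongly. We therefore measure it with a weight that is small near zero.

\begin{lemma}\label{lemL2}
Let $\mathcal E=h\sum_{i<J}(e_i^2+\zeta_i^2)+(x_J^2-y_J^2)^2$. Then $E_Q(\mathcal E)=O(h^{\alpha'})$ for every $\alpha'<\alpha$.
\end{lemma}
\begin{proof}
The positive root of $\gamma(\gamma-1)+(\gamma-2)a=0$ is $\gamma_*=1-\nu+\sqrt{\nu^2+2\nu-1}\in(1,2)$. Fix $\gamma\in(0,\gamma_*)$ and $\varepsilon\in(0,1/4)$, and put
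\[
\eta=h^{1/2-\varepsilon},\qquad\delta=h^{1/2-2\varepsilon},\qquad\hat y_i=\max(y_i,\delta).
\]
Let $G_i\in\mathcal F_i$ be the event that $|\Delta W_j|\le\eta$ for all $j<2i$ and $y_l\le h^{-\varepsilon}$ for all $l\le i$. The complement of $G_J$ is negligible, and $|e_i|\le C\eta$ on $G_i$ by (\ref{path}). For $U_i=e_i^2\hat y_i^\gamma1_{G_i}$, we claim that
\begin{equation}\label{lyap}
E_Q(U_{i+1}\mid\mathcal F_i)\le(1+Ch)U_i-ch\,U_i\hat y_i^{-2}+C\delta^6\hat y_i^{\gamma-4}.
\end{equation}
It suffices to work on $G_i$. Write $y=y_i$, $e=e_i$ and $\omega=\omega(y)$. If $y\le2\delta$, then $U_{i+1}\le C\delta^{2+\gamma}$, and (\ref{lyap}) holds because $h/\delta^2\to0$.

Suppose that $2\delta<y\le h^{-\varepsilon}$. All error terms below are uniform in this range, in which
\begin{equation}\label{range}
\eta/y=o(1),\qquad h\omega=O(\eta/y),\qquad hy^2\le\eta^2,\qquad\omega\eta^2\le C\delta^2/y^2.
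\end{equation}
Let $E'$ denote conditional $Q$-expectation given $\mathcal F_i$, with the integrand multiplied by the indicator of $\{|w'|,|w''|\le\eta\}$. Lemma \ref{lemQ}(ii) and the normal tail bound give
\[
E'(w)=O(hy),\qquad E'(w'')=O(hy),\qquad E'(w^2)=2h(1+o(1)).
\]
On this event, the mean value theorem and (\ref{taylor}) show that
\begin{gather*}
e_{i+1}=\vartheta e+\ell(y),\qquad\vartheta=1-h\omega(1+o(1)),\\
\frac{y_{i+1}}y=1+\frac wy+h\Big(\frac a{y^2}-k\Big)+o(h\omega).
\end{gather*}
In particular $y_{i+1}\ge\delta$. Put $\Pi=(y_{i+1}/y)^\gamma$. A second-order expansion gives
\[
\vartheta^2\Pi=1+\frac{\gamma w}y+\frac{\gamma(\gamma-1)w^2}{2y^2}+\frac{(\gamma-2)ah}{y^2}+O(h)+o\Big(\frac{h+w^2}{y^2}\Big).
\]
Since $\gamma(\gamma-1)+(\gamma-2)a<0$, it follows that
\[
E'(\vartheta^2\Pi)\le1+Ch-2ch/y^2.
\]
By (\ref{local}) and (\ref{range}), we have $\ell(y)=\frac12h\omega w''+O(h\omega\eta^2/y)$ and $\vartheta\Pi=1+O(\eta/y)$. Hence
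\[
|E'(\vartheta\Pi\ell(y))|\le Ch\omega\eta^2/y\le Ch\delta^2/y^3,\qquad E'(\Pi\ell(y)^2)\le Ch^2\omega^2\eta^2\le Ch\delta^4/y^4.
\]
Now expand $y^\gamma E'[(\vartheta e+\ell(y))^2\Pi]$, which bounds the left side of (\ref{lyap}). Its cross term is at most
\[
Ch\delta^2|e|y^{\gamma-3}\le che^2y^{\gamma-2}+C'h\delta^4y^{\gamma-4}.
\]
Since $h\le\delta^2$, this proves (\ref{lyap}).

Choose $\tau\in(0,2\nu)$ with $\tau\le4-\gamma$. Then $\hat y_i^{\gamma-4}\le\delta^{\gamma+\tau-4}y_i^{-\tau}$. Summing (\ref{lyap}) from $U_0=0$, and using Gronwall's inequality and Lemma \ref{lemQ}(iii), we obtain
\begin{equation}\label{summed}
E_Q(U_J)+h\sum_{i<J}E_Q(U_i\hat y_i^{-2})\le C\delta^6\sum_{i<J}E_Q(\hat y_i^{\gamma-4})\le Ch^{(\gamma+\tau)/2-12\varepsilon}.
\end{equation}
On $G_J$ we have $\hat y_i^{2-\gamma}\le h^{-2\varepsilon}$ and $x_i+y_i\le C\hat y_i$. We also have $|\zeta_i|\le C\delta^2/\hat y_i$, by (\ref{taylor}) if $y_i>2\delta$ and directly otherwise. Hence, on $G_J$,
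\[
\mathcal E\le Ch^{-2\varepsilon}\Big(U_J+h\sum_{i<J}U_i\hat y_i^{-2}+\delta^6\sum_{i<J}\hat y_i^{\gamma-4}\Big).
\]
On the complement we use $\mathcal E\le\Xi$. With (\ref{summed}), this gives $E_Q(\mathcal E)=O(h^{(\gamma+\tau)/2-14\varepsilon})$. The supremum of $(\gamma+\tau)/2$ over the admissible choices is $\min(2,\nu+\gamma_*/2)=\alpha$, and $\varepsilon$ is arbitrarily small.
\end{proof}

\subsection{The leading term of the differences}

Let $\psi_n$ be the step function equal to $-\sigma w''/4$ on the first half of each coarse step and to $\sigma w'/4$ on the second half. Define
\begin{gather*}
A_n=\bar\rho\int_0^T\psi_n\,dB=\frac{\bar\rho\sigma}4\sum_{i<J}\big(\Delta W_{2i}\Delta B_{2i+1}-\Delta W_{2i+1}\Delta B_{2i}\big),\\
D_n=X_n-X_{n-1}-A_n,\qquad L_n=\tfrac12Ke^{-rT}\big(|A_n|-|X_{n-1}|\big)^+,\qquad R_n=\Delta_n-L_n.
\end{gather*}
The variable $A_n$ is the discrete L\'evy area term of \cite{GS}, and $|A_n|\le\Xi\sqrt h$.

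\begin{proposition}\label{propR}
For every $\alpha'<\alpha$, we have $E_Q(D_n^2)=O(h^{\alpha'})$ and $E(R_n^2)=O(h^{\alpha'})$.
\end{proposition}
\begin{proof}
By (\ref{gauss}), $D_n=\mu_n-\mu_{n-1}+\bar\rho\int_0^T\chi\,dB$ with $\chi=g_n-g_{n-1}-\psi_n$. On the two halves of the $i$-th coarse step, $\chi$ equals $\sigma e_i/2$ and $\sigma(e_i+\zeta_i)/2$. Thus $\int_0^T\chi^2\,dt\le C\mathcal E$. With $V_j$ denoting the fine values,
\[
|\mu_n-\mu_{n-1}|\le C|x_J^2-y_J^2|+\Xi h\sum_{i<J}|e_i|+Ch\Big|\sum_{i<J}(V_{2i+1}-V_{2i})\Big|+\Xi h.
\]
The last sum has modulus at most $\Xi$, by (\ref{schemeV}) and the Burkholder--Davis--Gundy inequality. Under $Q$ and given $W$, the process $B$ is a Brownian motion with drift $0$ or $2\bar\rho g_{n-1}$. Therefore $D_n$ is conditionally normal, and
\[
E_Q(D_n^2\mid W)\le\Xi(\mathcal E+h^2).
\]
The event $\{\Xi>h^{-\varepsilon}\}$ is negligible for every $\varepsilon>0$, so Lemma \ref{lemL2} gives the first claim. Lemma \ref{lempath} gives $\mathcal E\le\Xi h^{2/3}$, so we also have $|D_n|\le\Xi h^{1/3}$.

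Exchanging the increments preserves their law, fixes $X_{n-1}$ and changes the sign of $A_n$. Hence $X_n^a=X_{n-1}-A_n+D_n^a$, where $(X_{n-1},D_n^a)$ has the same law as $(X_{n-1},D_n)$. For the call, the function $(e^x-1)^+-x^+$ has an absolutely continuous derivative, and its second derivative lies between $0$ and $e^x$. Moreover,
\[
\tfrac12\big((x+A)^++(x-A)^+\big)-x^+=\tfrac12(|A|-|x|)^+.
\]
Thus, on the event $\{|A_n|+|D_n|+|D_n^a|\le1\}$,
\[
|R_n|\le Ce^{X_{n-1}}\big(A_n^2+|D_n|+|D_n^a|\big).
\]
The right side has second moment $O(h^{\alpha'})$, by the first claim and Lemma \ref{lemQ}(i). The complementary event is negligible, and $R_n$ is bounded in $L^q$ for some $q>2$. H\"older's inequality completes the proof for the call. For the put, the same argument applies with $(-x)^+$ in place of $x^+$, with $Q=P$, and without the factor $e^{X_{n-1}}$.
\end{proof}

It remains to find the mixed moments of the $L_n$. For $j\ge0$, $x\in\mathbb R$ and $z=(z_0,\dots,z_j)$, let
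\[
H_j(x,z)=(|z_0|-|x|)^+\big(|z_j|-|x+z_0+\dots+z_{j-1}|\big)^+,
\]
where $z_0+\dots+z_{j-1}=0$ if $j=0$. With independent standard normal variables $\xi_0,\xi_1,\dots$, put
\[
\Lambda_j=\int_{\mathbb R}E\big[H_j(x,\xi_0,2^{-1/2}\xi_1,\dots,2^{-j/2}\xi_j)\big]\,dx,\qquad s_n=\frac{\bar\rho\sigma T}4\,2^{-n/2}.
\]

\begin{lemma}\label{lemG}
Fix $j\ge0$ and $q\ge1$, and let $\mathbf A=(A_n,\dots,A_{n+j})$. Then
\begin{equation}\label{band}
E\big[|\mathbf A|^q1_{\{|X_{n-1}|\le|\mathbf A|\}}\,\big|\,W\big]\le\Xi h^{(q+1)/2},
\end{equation}
and $s_n^{-3}E[H_j(X_{n-1},\mathbf A)]\to\varphi_0\Lambda_j$. In particular, $E(L_n^q)=O(h^{(q+1)/2})$.
\end{lemma}
\begin{proof}
Given $W$, the vector $(X_{n-1},\mathbf A)$ is normal with mean $(\mu_{n-1},0)$. Let $v^2=\var(X_{n-1}\mid W)$ and $t^2=E(|\mathbf A|^2\mid W)\le\Xi h$. By Lemma \ref{lempath} and the negative moments of $I$, the inequalities $v\ge\bar\rho\sqrt I/2$ and $t\le v/2$ hold outside a negligible event.

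When they hold, conditional regression gives $\mathbf A=\mathbf bX_{n-1}+\mathbf A'$, where $|\mathbf b|\le t/v\le1/2$. Here $\mathbf A'$ is conditionally normal and independent of $X_{n-1}$, with
\[
E(|\mathbf A'|^2\mid W)\le t^2(1+\mu_{n-1}^2/v^2)\le\Xi h.
\]
If $|X_{n-1}|\le|\mathbf A|$, then $|X_{n-1}|\le|\mathbf A|\le2|\mathbf A'|$. Integrating first over $X_{n-1}$, we bound the left side of (\ref{band}) by $Cv^{-1}E(|\mathbf A'|^{q+1}\mid W)\le\Xi h^{(q+1)/2}$. On the negligible event we use the bound $Ct^q$, and note that $h^{-1/2}$ times the indicator of that event is of type $\Xi$. This proves (\ref{band}).

Next we compute the conditional covariances. Write $h_l=T2^{-l}$. The quadratic variation of $W$ gives $h_l^{-1}\int_0^T\psi_l^2\,dt\to\sigma^2T/16$ in probability. Let $\phi$ be a step function on the grid of level $l-1$, with values $\phi_i$ determined by the increments of $W$ on that grid. Then
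\[
\int_0^T\phi\psi_l\,dt=\frac{\sigma h_l}4\sum_i\phi_i(\Delta W_{2i}-\Delta W_{2i+1}),
\]
where the increments are those of level $l$. Their differences are independent of each other and of $\phi$, so this integral has second moment $(\sigma h_l/4)^2E\int_0^T\phi^2\,dt$. For $n\le l\le n+j$, its $L^2$ norm is thus $O(h)$ if $\phi=g_{n-1}$, and $O(h^{3/2})$ if $\phi=\psi_{l'}$ with $n\le l'<l$. Hence the conditional covariance matrix of $(X_{n-1},\mathbf A/s_n)$ converges in probability to
\[
\operatorname{diag}(\bar\rho^2I,\,1,\,2^{-1},\dots,2^{-j}).
\]

Along any subsequence on which the mean and covariance converge almost surely, this vector eventually has a conditional density $\pi_n$. Since $H_j$ is homogeneous of degree two,
\[
s_n^{-3}E[H_j(X_{n-1},\mathbf A)\mid W]=\iint H_j(x,z)\,\pi_n(s_nx,z)\,dx\,dz.
\]
We have $H_j(x,z)\le|z|^21_{\{|x|\le|z|\}}$, and $\pi_n(\cdot,z)\le Ce^{-c|z|^2}$ with constants depending on the path. By dominated convergence, the right side tends to $(2\pi\bar\rho^2I)^{-1/2}e^{-\mu^2/(2\bar\rho^2I)}\Lambda_j$. The left side therefore converges to this limit in probability along the full sequence. It is uniformly integrable by (\ref{band}) with $q=2$, so we may take expectations.
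\end{proof}

The covariances over all finer levels can be summed in closed form.

\begin{lemma}\label{lemconst}
We have
\[
\Lambda_0=\frac8{3\sqrt{2\pi}},\qquad\sum_{j\ge1}\Lambda_j=\frac{2(5\sqrt5-4\sqrt2-5)}{3\sqrt{2\pi}}.
\]
\end{lemma}
\begin{proof}
Direct integration gives $\Lambda_0=\frac23E|\xi_0|^3$. Let $p_t$ be the density of $\mathcal N(0,t)$. By symmetry and Tanaka's formula,
\[
\Theta_t(y):=E\big[(\sqrt t|\xi_0|-|y|)^+\big]=E|y+\sqrt t\xi_0|-|y|=\int_0^tp_u(y)\,du.
\]
For $j\ge1$, substitute $y=x+\xi_0$ in $\Lambda_j$. By the semigroup property, the second factor of $H_j$ then has expectation
\[
\int_{1-2^{1-j}}^{1-2^{-j}}p_u(y)\,du.
\]
These integrals sum to $\Theta_1(y)$. For $y\ge0$, the first factor is
\[
(|\xi_0|-|y-\xi_0|)^+=(2\xi_0-y)^+-2(\xi_0-y)^+.
\]
Its expectation is $\frac12\Theta_4(y)-\Theta_1(y)$, and by symmetry the same holds for $y<0$. The two factors are independent, so
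\[
\sum_{j\ge1}\Lambda_j=\int_{\mathbb R}\big(\tfrac12\Theta_4-\Theta_1\big)\Theta_1\,dy.
\]
The result follows from
\[
\int_{\mathbb R}\Theta_s\Theta_t\,dy=\int_0^s\!\!\int_0^t\frac{du\,dv}{\sqrt{2\pi(u+v)}}=\frac4{3\sqrt{2\pi}}\big((s+t)^{3/2}-s^{3/2}-t^{3/2}\big).\qedhere
\]
\end{proof}

\subsection{Main results}

Define
\[
\Gamma=\frac{K^2e^{-2rT}\varphi_0\,(\bar\rho\sigma T)^3}{96\sqrt{2\pi}},\qquad\kappa=\frac{5\sqrt5-4\sqrt2-3}2=1.2617\ldots
\]
Let $\Gamma_*=\kappa\Gamma$ for the coupled sum estimator and $\Gamma_*=\Gamma$ for the independent sum estimator.

\begin{thm}\label{thm1}
Under Assumption \ref{ass}, both estimators built from (\ref{Delta}) are unbiased for $E[f(X)]$.
\begin{enumerate}
\item[(i)] If $F_n=2^{-\lambda n}$ with $1<\lambda<\min(\alpha,3/2)$, both have finite variance and finite expected cost.
\item[(ii)] If $\nu>5/6$, then $E(\Delta_n^2)\sim\Gamma2^{-3n/2}$ and $\beta_n\sim\Gamma_*2^{-3n/2}$ as $n\to\infty$.
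\end{enumerate}
\end{thm}
\begin{proof}
Proposition \ref{propR} and Lemma \ref{lemG} give $E(\Delta_n^2)=O(h^{3/2}+h^{\alpha'})$ for every $\alpha'<\alpha$. Hence Lemma \ref{lemRG} applies. We have $E(Y_n)=E[f(X_n)]\to E[f(X)]$ by Lemmas \ref{lempath} and \ref{lemQ}(i), which proves unbiasedness. By the triangle inequality, $E[(Y-Y_n)^2]$ and $|\beta_n|$ are also $O(h^{3/2}+h^{\alpha'})$ for $0<\alpha'<\alpha$. This proves (i).

Let $\nu>5/6$. Then $\|D_n\|_2$ and $\|R_n\|_2$ are $o(h^{3/4})$, while $\|L_n\|_2=O(h^{3/4})$. Fix $j\ge0$. In $L_{n+j}$, replace $X_{n+j-1}$ by $X_{n-1}+A_n+\dots+A_{n+j-1}$. The change is at most $C\sum_{l=n}^{n+j-1}|D_l|$, which is $o(h^{3/4})$ in $L^2$. Lemma \ref{lemG} therefore gives
\begin{align}
\lim_{n\to\infty}2^{3n/2}E(\Delta_n\Delta_{n+j})&=\lim_{n\to\infty}2^{3n/2}E(L_nL_{n+j})\nonumber\\
&=\frac{K^2e^{-2rT}}4\Big(\frac{\bar\rho\sigma T}4\Big)^3\varphi_0\Lambda_j=\Gamma\frac{\Lambda_j}{\Lambda_0}.\label{cov}
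\end{align}
By the Cauchy--Schwarz inequality, the terms under both limits are bounded by $C2^{-3j/4}$, uniformly in $n$. We may thus sum over $j$ in (\ref{beta}). For the coupled sum estimator, Lemma \ref{lemconst} gives
\[
2^{3n/2}\beta_n\to\Gamma\Big(1+\frac2{\Lambda_0}\sum_{j\ge1}\Lambda_j\Big)=\kappa\Gamma.
\]
For the independent sum estimator, the cross terms in (\ref{beta}) are $E(\Delta_n)E(\Delta_{n+j})$. Since $|E(\Delta_n)|\le E(L_n)+\|R_n\|_2=o(h^{3/4})$, their sum is $o(h^{3/2})$.
\end{proof}

The question raised in the introduction can now be answered.

\begin{thm}\label{thm2}
Let Assumption \ref{ass} hold with $\nu>5/6$, and let $Z$ be either estimator.
\begin{enumerate}
\item[(i)] The variance of $Z$ is finite if and only if $\sum_n2^{-3n/2}/F_n<\infty$.
\item[(ii)] For large $n$ we have $\beta_n>0$, and $\beta_n/\beta_{n+1}\to2\sqrt2$. If the remaining $\beta_n$ are also positive, as is assumed in \cite{ZPW}, then there is $C_*>0$ such that
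\[
F_n^*\sim C_*2^{-5n/4}.
\]
\item[(iii)] For every distribution with finite expected cost, $E|Z|^3=\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Both $\beta_n$ and $E[(Y-Y_n)^2]=\sum_{l>n}\beta_l$ are asymptotic to positive multiples of $2^{-3n/2}$. Hence (i) follows from Lemma \ref{lemRG}. For (ii), Proposition \ref{propZPW} applies with $p=3/4$. It shows that $F_n^*$ is eventually a constant multiple of $\sqrt{\beta_n/2^n}$.

For (iii), write $Y-Y_m=\sum_{n>m}(L_n+R_n)$, where the pairs $(L_n,R_n)$ are sampled independently in the case of the independent sum estimator. Since $L_n\ge0$, for large $m$ we have
\[
E[L_{m+1}(Y-Y_m)]\ge E(L_{m+1}^2)-\|L_{m+1}\|_2\sum_{n>m}\|R_n\|_2\ge c2^{-3m/2}.
\]
Lemma \ref{lemG} gives $\|L_{m+1}\|_{3/2}\le C2^{-5m/6}$, so H\"older's inequality yields $E|Y-Y_m|^3\ge c4^{-m}$. If the expected cost is finite, then $2^mF_m\to0$, and so $F_{m+1}\le F_m/2$ for infinitely many $m$. Along these indices, Lemma \ref{lemRG} gives $E|Z|^3\ge c(2^mF_{m+1})^{-2}\to\infty$.
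\end{proof}

\begin{remark}
Since $4-2\sqrt2>1$, the hypothesis of Proposition \ref{propZPW} fails for $p=1$ with every tolerance $\epsilon\in(0,1)$. The representation in \cite{ZPW} applies to this model with $p=3/4$, and this is the value to give the adaptive algorithm.
\end{remark}

By Theorem \ref{thm2}(i), the tail that corresponds to $p=1$ gives an infinite variance. The next theorem shows that the canonical rate is then also lost in distribution.

\begin{thm}\label{thm3}
Let Assumption \ref{ass} hold with $\nu>5/6$, and suppose that $F_n\sim c_F2^{-3n/2}$ with $c_F>0$. Let $\bar Z_M$ be the average of $M$ independent copies of either estimator. Then, as $M\to\infty$,
\[
\sqrt{\frac M{\ln M}}\,\big(\bar Z_M-E[f(X)]\big)\Rightarrow\mathcal N\Big(0,\frac{\Gamma_*}{2c_F\ln2}\Big).
\]
\end{thm}
\begin{proof}
Put $L_0=0$, $R_0=\Delta_0$ and $m=\lfloor\frac12\log_2M\rfloor$. Write $Z=Z'+Z''+Z'''$, where
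\[
Z'=\sum_{n\le m}\frac{L_n1_{\{N\ge n\}}}{F_n},\qquad Z''=\sum_{n>m}\frac{L_n1_{\{N\ge n\}}}{F_n},\qquad Z'''=\sum_{n\ge0}\frac{R_n1_{\{N\ge n\}}}{F_n}.
\]
We have $\|Z'''\|_2\le\sum_n\|R_n\|_2F_n^{-1/2}<\infty$ because $\alpha>3/2$. Also $E|Z''|=O(2^{-m})=O(M^{-1/2})$. Thus the centred sums of $M$ copies of $Z''$ and $Z'''$ are $O(\sqrt M)$ in $L^1$, and they do not affect the limit.

The mean of $Z'$ is bounded, and
\[
E[(Z')^2]=\sum_{n\le m}\frac1{F_n}\Big(E(L_n^2)+2\sum_{j=1}^{m-n}E(L_nL_{n+j})\Big).
\]
Extending the inner sums to infinity changes this by $O(\sum_{n\le m}2^{-3(m-n)/4})=O(1)$. After this change, the $n$-th summand tends to $\Gamma_*/c_F$. This follows from (\ref{cov}), together with $E(L_n)=O(2^{-n})$ in the independent case. Hence $\var(Z')\sim m\Gamma_*/c_F$. Finally,
\[
\|Z'\|_3\le\sum_{n\le m}F_n^{-2/3}\|L_n\|_3=O(2^{m/3}).
\]
The Lyapunov ratio for $M$ copies of $Z'$ is therefore $O(2^mM^{-1/2}m^{-3/2})\to0$. The result follows from Lyapunov's theorem, since $m\sim\ln M/(2\ln2)$.
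\end{proof}

\begin{remark}
The term of order $2^{-3n/2}$ can be removed by changing the estimator. Replace $\Delta_n$ by $E(\Delta_n\mid W)$, which is given by Black--Scholes formulas as in \cite{RT}. By Proposition \ref{propR} and (\ref{band}) with $q=1$, its second moment is $O(h^{\alpha'})$ for every $\alpha'<\alpha$. With these differences, the tail $2^{-3n/2}$ gives a finite variance for all $\nu>5/6$.
\end{remark}

\section{Numerical comparison}

We compare Theorem \ref{thm1} with the estimates of $\beta_n$ in Section 5.2 of \cite{ZPW}. No new simulation is involved. The parameters are $r=0.05$, $\sigma=0.25$, $k=1$, $\theta=V(0)=0.04$, $\rho=0$ and $T=K=S(0)=1$, and the payoff is a call. Here $\nu=1.28$. For $q=2$, the right side of (\ref{riccati}) is $1-u+u^2/32$, which has a positive root, so the solution is bounded. Together with Remark \ref{remcoarse}, this verifies Assumption \ref{ass}.

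Fourier inversion, with the Laplace transform of $I$ from \cite{CIR}, gives
\[
\varphi_0=\frac{e^{r/2}}\pi\int_0^\infty\cos(ru)\,E\big[e^{-(u^2+1/4)I/2}\big]\,du\approx2.145.
\]
Hence $\Gamma\approx1.26\times10^{-4}$ and $\kappa\Gamma\approx1.59\times10^{-4}$.

\begin{table}[htbp]
\centering
\caption{The estimates of $\beta_n$ in \cite{ZPW}, before and after subtracting the leading term. All entries are in units of $10^{-3}$.}
\label{tab}
\smallskip
\begin{tabular}{|l|l|c|c|c|c|c|c|}
\hline
Estimator&$n$&1&2&3&4&5&6\\
\hline
Coupled sum&$4^n\beta_n$&2.48&2.48&2.60&2.79&3.04&3.37\\
&$4^n(\beta_n-\kappa\Gamma2^{-3n/2})$&2.25&2.16&2.16&2.15&2.14&2.10\\
\hline
Independent sum&$4^n\beta_n$&1.26&1.31&1.41&1.58&1.81&2.17\\
&$4^n(\beta_n-\Gamma2^{-3n/2})$&1.08&1.06&1.05&1.08&1.10&1.17\\
\hline
\end{tabular}
\end{table}

If $p=1$ were the true order, $4^n\beta_n$ would be bounded. Table \ref{tab} shows that it grows, and that it becomes nearly constant once the leading term of Theorem \ref{thm1} is subtracted. No parameter has been fitted. The data suggest a second term of order $4^{-n}$, which we have not proved, with a coefficient roughly ten times $\Gamma_*$. Such a term dominates on the first six levels, and this would explain why the stopping rule accepts $p=1$.

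All three distributions in that experiment are eventually proportional to $2^{-3n/2}$, so Theorems \ref{thm2}(i) and \ref{thm3} apply to each of them. The divergence is slow. For the coupled sum estimator with the adaptive distribution, $c_F\approx0.285$, and each fine level adds about $\kappa\Gamma/c_F\approx5.6\times10^{-4}$ to the variance. This is about $1.2\%$ of the reported variance $4.48\times10^{-2}$ of one sample. The effect is therefore small in a typical run of $10^6$ samples, which is consistent with the stable sample variances reported there.

\section{Conclusion}

We have determined the tail of the optimal distribution for the coupled sum and independent sum estimators in the Heston model with the antithetic Milstein scheme. For every Feller index above $5/6$, the coefficients $\beta_n$ decay like $2^{-3n/2}$, with explicit constants whose ratio does not depend on the parameters. The optimal tail is proportional to $2^{-5n/4}$. The example also shows that a ratio test on the first levels can accept a tail for which the variance is infinite. For $1/2<\nu\le5/6$, we have proved that finite variance and finite expected cost can be achieved together. We have not found the exact decay of $\beta_n$ in that range, and we do not claim that the threshold $5/6$ is sharp.

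\end{document}
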